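# Uniqueness and complexity of Ricardian equilibria in single-product economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complementarity problem solved by the Ricardo-Lemke algorithm when each method produces one good, the rate of profit is positive, and final demand is positive and lies in the algorithm's domain. An integer, the defect, is attached to the graph of inputs. All economies with a given graph have a generically unique equilibrium if and only if the defect is zero. If the defect is at most one, as with one land, one crop or one capital good, an exact equilibrium can be computed in polynomial time. With two lands and two crops, at any fixed positive rational rate of profit, finding an equilibrium is PPAD-complete, and finding the one selected by the algorithm along a given segment is PSPACE-complete.

**Keywords.** Complexity, parametric Lemke algorithm, rent, Ricardo, uniqueness

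**JEL classification.** B12, C62, C63, D57

## 1 Introduction

A long-run equilibrium with scarce lands solves a linear complementarity problem. Bidard (2012) identified Ricardo's procedure, which follows the equilibrium as demand grows, with a parametric Lemke algorithm. He showed that it succeeds when demand stays in a certain domain, where the number of equilibria is generically odd. That analysis allows any form of joint production. Ricardo's own economy is more special, since each method yields one good. Such an economy reduces to a linear programme if there is no land, and also if there is no profit. How much of the difficulty of the general problem returns when both are present? And can this be told from the list of inputs of each industry, without knowing the coefficients?

Land reaches a good through chains of production of various lengths. Prices compound the rent at each link of a chain, while physical requirements are not compounded. If the commodities can be dated so that every link takes one period, the discrepancy is a mere change of units. We call *defect* the least number of commodities whose uses must be set aside for such a dating to exist. For positive demands in Bidard's domain, it separates three situations. Defect zero is the exact condition on the graph of inputs which guarantees generic uniqueness. Defect one permits many equilibria, but one of them can be found in polynomial time. Defect two, already with two lands, can make the problem as hard as the general one. The reason is that a fresh crop and a stored crop embody the same land and have different prices. Industries can then perform an arbitrary piecewise linear computation on the rents while the intermediate steps have no effect on land use.

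Section 2 sets out the model and Section 3 its basic properties. Section 4 deals with uniqueness and Section 5 with defect one. Section 6 constructs the computing economies, and Section 7 derives the hardness results. Section 8 discusses earlier work.

Notations: $x>>0$ means that all components of $x$ are positive, and $x\ge0\ [y]$ that $x$ and $y$ are nonnegative and complementary. In statements about computation, data are rational and written in binary. PPAD is the class of search problems introduced by Papadimitriou (1994). Finding a Nash equilibrium of a bimatrix game is complete for it.

## 2 Single-product economies

There are $n$ commodities, divided into goods and lands, with at least one land. Method $i$ produces one unit of a good $v(i)$ from a vector $e_i\ge0$ of commodities and a quantity $l_i>0$ of labour. Let $E$ and $F$ be the input and output matrices, with one row per method. The rate of profit is $r>0$, and we put

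$$R=1+r,\qquad A=F-E,\qquad B=RE-F,$$

so that $A+B=rE\ge0$. Let $q=(-d,L)$, where $d$ is the final demand for goods and $L$ the endowment of lands. An equilibrium consists of prices $p$, in wage units, and activity levels $y$ such that

$$A^Ty+q\ge0\quad[p]\tag{1}$$

$$Bp+l\ge0\quad[y]\tag{2}$$

The prices of lands are the rents, denoted $\rho$. Bidard's domain $\mathcal D$ is the open convex set of vectors

$$q=B^T\hat y+w\quad\text{with }\hat y\ge0,\ w>>0.\tag{3}$$

A vector $q$ is *admissible* if $q\in\mathcal D$ and $d>>0$. A pair $(\hat y,w)$ can then be found by linear programming.

Let $G(\theta)$ be the matrix obtained by placing $F-\theta E$ above $-I_n$. Its rows correspond to the inequalities $Bp+l\ge0$ and $p\ge0$. For a set $I$ of $n$ rows, put $\varphi_I(\theta)=\det G_I(\theta)$.

The economy is *nondegenerate* if, at any $p$ satisfying these inequalities, the tight rows are independent both in $G(R)$ and in $G(1)$. A vector $q$ is *regular* if it lies in no cone generated by $n-1$ rows of $-G(1)$. A segment is regular if its ends are regular and it meets no cone generated by $n-2$ rows. These conditions give Bidard's hypotheses (H₂) and (H₃). We use two of his results on nondegenerate economies (Theorem 1 and Corollary 2 of his paper).

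- **(B₁)** Along a regular segment in $\mathcal D$ which starts at a positive vector, the Ricardo-Lemke algorithm follows a continuous path of equilibria from $p=y=0$ to the end of the segment. At a pivot, we let $p$ run along the edge between the old and the new prices. The first equilibrium reached at the end of the segment is called the *selected* one.
- **(B₂)** For regular $q\in\mathcal D$, each equilibrium is determined by its set $I$ of $n$ tight rows. The equilibria with $\varphi_I(1)/\varphi_I(R)>0$ outnumber the others by one.

The *graph* of the economy has the commodities as vertices, with an arc $u\to v$ if some method producing $v$ uses $u$. Loops are allowed. A commodity is *land-based* if it is a land or can be reached from one. The graph is *synchronous* if the land-based commodities can be given integer dates $h$ such that

$$h(v)=h(u)+1\quad\text{for every arc }u\to v\text{ with }u\text{ land-based.}$$

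This is tested by propagating dates along the arcs. The *defect* is the least size of a set $C$ of commodities such that erasing the arcs which leave $C$ gives a synchronous graph. Land-based commodities are determined after the erasure.

Call *crop* a good for which some method uses land directly, and *capital good* a good used as an input. The set of lands, the set of crops and the set of capital goods are each a possible choice of $C$. The defect is therefore at most the smallest of these three numbers.

## 3 Properties of equilibria

**Lemma 1** *Let $q$ satisfy (3), and let $p\ge0$ and $y$ satisfy (2). Then*

$$p^T(A^Ty+q)\ge l^Ty+w^Tp-l^T\hat y.\tag{4}$$

*In particular, $l^Ty+w^Tp\le l^T\hat y$ at an equilibrium.*

**Proof.** By (2), the left-hand side equals $y^T(A+B)p+l^Ty+q^Tp$. The first term is nonnegative, and $q^Tp=\hat y^TBp+w^Tp\ge w^Tp-l^T\hat y$. ∎

The next lemma is the non-substitution theorem, in the form we need.

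**Lemma 2** *Consider an economy without land in which $(F-RE)^T\hat y>>0$ for some $\hat y\ge0$. There is a unique $p\ge0$ at which the price of each good is the least of the costs $Re_i^Tp+l_i$ of its methods, and it is found by linear programming. If $\sigma$ consists of one cheapest method per good, then $I-RE_\sigma$ and $I-E_\sigma$ have nonnegative inverses.*

**Proof.** The set $\{p\ge0;\ Bp+l\ge0\}$ contains $0$, and it is bounded because of $\hat y$. At a point which maximises the sum of prices, each good has a tight method, for otherwise its price could be raised. At any point with that property, $(I-RE_\sigma)p=l_\sigma>>0$, so the spectral radius of $RE_\sigma$ is less than one. Any other point $p'$ of the set satisfies $(I-RE_\sigma)p'\le l_\sigma$, whence $p'\le p$. Uniqueness follows. ∎

**Lemma 3** *Let an economy, a segment $q(t)$, $-1\le t\le1$, in $\mathcal D$, and $\eta>0$ be given. One can compute in polynomial time a nondegenerate economy, with the same $r$ and the same graph, and a regular translate of the segment in its domain, such that:*

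- *the data change by at most $\eta$;*
- *each equilibrium price vector of the new economy at $t$ is within $\eta$ of an equilibrium price vector of the old one at some $t'\in[-1,1]$, with $t'=1$ if $t=1$.*

**Proof.** Call *tiny* a number $2^{-P}$, where $P$ is a sufficiently large polynomial in the size of the current data. By Cauchy's bound, a tiny number is not a root of any nonzero rational polynomial of polynomial size. We make three successive changes, each with its own tiny $\varepsilon$.

First, multiply $E$ by $1-\varepsilon$. Every $\varphi_I$ which is not identically zero is nonzero at $1-\varepsilon$. Hence a set of rows independent in the new $G(R)$ is independent in the new $G(1)$.

Second, add $\varepsilon^i$ to $l_i$. Suppose a minimal dependent set of rows of $G(R)$ were tight at some point. Its linear relation, which involves at least one method, would also hold between the constant terms. This would make $\varepsilon$ a root of a nonzero polynomial. The economy is thus nondegenerate.

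Third, translate the segment by $(\varepsilon,\dots,\varepsilon^n)$. Its ends then avoid every proper subspace spanned by rows of $G(1)$, with or without the direction of the segment. The segment is thus regular.

The vectors $\hat y$ in (3) for the two ends, and their convex combinations, remain valid after these changes. By Lemma 1, the new equilibria are bounded by $2^Q$, with $Q$ polynomial in the size of the original data.

Take one of them. Form the linear system in $(p,y,t)$ made of the old inequalities (1)-(2), the bounds on the variables, and the equalities of its complementarity pattern. Add $t=1$ if that is the case. Every solution of this system is an old equilibrium, and the new equilibrium satisfies it up to a tiny error. A rational system satisfied up to a tiny error is feasible, and has a solution at a distance of at most that error times a factor of polynomial bit size (Hoffman, 1952; Schrijver, 1986, Chapter 10). ∎

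Now let $q$ be admissible, and let $C$ be empty or consist of one commodity $c$. Assume that erasing the arcs which leave $C$ gives a synchronous graph with dates $h$. Let $V$ be its set of land-based commodities, and assume $C\subset V$. Let $U$ be the set of the other goods.

For $s\ge0$, an *$s$-equilibrium* is a nonnegative pair $(p,y)$ with $p_c=s$ which satisfies (1)-(2), except for the conditions on the market for $c$. If $C$ is empty, it is simply an equilibrium.

The methods producing $U$ use inputs from $U\cup C$ only. Add the cost of $c$ to their labour cost. Restricting $\hat y$ to these methods shows that Lemma 2 applies, and it defines prices $p_U(s)$. Let a prime denote restriction to $V\setminus C$, and consider the programme

$$\min\sum_{v(i)\in V}\gamma_i(s)\,y_i\quad\text{subject to}\quad\sum_{v(i)\in V}y_ia_i'+q'\ge0,\quad y_i\ge0.\tag{5}$$

Here $a_i$ and $b_i$ are the rows of $A$ and $B$, and

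$$\gamma_i(s)=R^{-h(v(i))}\Big(l_i+\sum_{u\in U\cup C}b_{iu}\,p_u\Big),\qquad p_U=p_U(s),\quad p_c=s.$$

**Lemma 4** *Programme (5) is feasible. A pair with $p_c=s$ is an $s$-equilibrium if and only if:*

*(a) $p_U=p_U(s)$;*

*(b) the activity levels of the methods producing $V$ solve (5), and $\pi_v=R^{-h(v)}p_v$, $v\in V\setminus C$, solves its dual;*

*(c) the goods in $U$ are produced by cheapest methods, and their markets clear exactly.*

*The set of $s$-equilibria is therefore the product of a convex set of prices and a convex set of activity levels.*

**Proof.** The methods producing $U$ have no entry in $V\setminus C$, and $A^T\hat y+q=(A+B)^T\hat y+w>>0$. So (5) is feasible.

As $d>>0$, every good in $U$ is produced, and its price is its least cost, which is positive. By Lemma 2, the conditions relating to $U$ amount to (a) and (c).

If $v(i)\in V$, every input of method $i$ in $V\setminus C$ has date $h(v(i))-1$. Therefore

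$$b_i^Tp+l_i=R^{h(v(i))}\big(\gamma_i(s)-a_i'^T\pi\big).$$

The remaining conditions are thus the optimality conditions of (5) and its dual. ∎

## 4 Synchronism and uniqueness

**Theorem 1** *Fix $r>0$ and a graph $\Gamma$ in which no arc enters a land.*

*(i) If $\Gamma$ is synchronous, then for any economy with graph $\Gamma$ and any admissible $q$, the set of equilibria is nonempty and convex. It is a single point if the economy is nondegenerate and $q$ is regular.*

*(ii) Otherwise, some nondegenerate economy with graph $\Gamma$ has at least three equilibria, with distinct prices, for all $q$ in a nonempty open set of admissible vectors.*

**Proof.** (i) Apply Lemma 4 with $C$ empty. The costs $\gamma_i$ are positive, so (5) has a solution. Condition (c) can be met because $I-E_\sigma$ has a nonnegative inverse. The set of equilibria is thus nonempty and convex. In the nondegenerate and regular case it is also finite.

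(ii) Give each land-based good $v$ a parent $v^-$, with an arc $v^-\to v$, so as to obtain a forest rooted at the lands. Let $h(v)$ be the depth of $v$ and $\lambda(v)$ its root. Regard each arc $u\to v$, with $u$ land-based, as an edge from $\lambda(u)$ to $\lambda(v)$ in a multigraph on the lands. Its *lag* is $h(u)+1-h(v)$.

Add up the lags along a cycle, with a minus sign for the edges run backwards. If every total were zero, the lags would be the differences of an integer function $\chi$ on the lands, and $h+\chi\circ\lambda$ would be a dating of $\Gamma$. Hence some simple cycle, possibly a loop, has total lag $g\ne0$. Let its edges be the arcs $u_i\to v_i$, with lags $g_i$, for $i=1,\dots,k$, the first one being run forwards. Choose $x_1$ strictly between $1$ and $R^{-g}$, and put $x_i=1$ for $i>1$.

Each good has a *basic* method, which uses one unit of labour and, if the good is land-based, one unit of its parent. Set the rent at $1$ on the $k$ lands of the cycle and at $0$ on the others. Let $p$ be the resulting costs of the basic methods.

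For each $i$, add an *extra* method for $v_i$. It uses $1-\varepsilon$ units of $v_i^-$, $\varepsilon x_i$ units of $u_i$, and

$$1+\varepsilon R\,(p_{v_i^-}-x_ip_{u_i})$$

units of labour. For small $\varepsilon>0$ this quantity is positive, and the method is tight at $p$. Finally, add a labour-only method for each good, and for each arc of $\Gamma$ a method using that input. Give them so much labour that they are strictly unprofitable at $p$. The graph is now $\Gamma$, and $\mathcal D$ contains every $q$ with $L>>0$.

Operate the extra methods at level one. Going from the leaves of the forest to its roots, give the basic methods levels high enough for every net output to be positive. Let $d$ be the net output. Let $L$ be the land use, increased by one on the lands off the cycle. We obtain a strictly complementary equilibrium for an admissible $q$. Its tight set $I$ consists of the basic methods, the extra methods and the zero rents.

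To compute $\varphi_I(\theta)$, apply $G_I(\theta)$ to a variable price vector. Eliminate the zero rents, and use the basic rows to eliminate the goods. These steps have determinant $\pm1$, and replace the price of a land-based $v$ by $\theta^{h(v)}\rho_{\lambda(v)}$. The row of extra method $i$ becomes

$$\varepsilon\,\theta^{h(v_i)}\big(\rho_{\lambda(v_i)}-x_i\,\theta^{g_i}\rho_{\lambda(u_i)}\big).$$

Since the edges form a simple cycle, there is an integer $a$ such that

$$\varphi_I(\theta)=\pm\,\varepsilon^k\theta^a\,(x_1\theta^g-1).$$

By the choice of $x_1$, we have $\varphi_I(1)/\varphi_I(R)<0$.

This equilibrium and its sign persist under small changes in the data. The three changes made in the proof of Lemma 3, which do not require rational data, give a nondegenerate economy and a regular $q$. By (B₂) there are at least two other equilibria. Their tight sets differ, hence so do their prices. The same holds in a neighbourhood of $q$. ∎

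## 5 Economies with defect one

**Theorem 2** *For economies with defect at most one and admissible $q$, an exact equilibrium can be computed in time polynomial in the size of $(E,F,l,r,q)$.*

**Proof.** If the defect is zero, use Lemma 4 as in Theorem 1. Otherwise find $c$ by trying each commodity. It is land-based, for otherwise erasing its arcs would have no effect. It remains so after the erasure, since a shortest path to $c$ uses no arc leaving $c$.

If $c$ is a good, introduce a new land with date $h(c)-1$, and let each method producing $c$ use one unit of it. Take its endowment greater than both $R\sum_i\hat y_i$ and $l^T\hat y/\min_il_i$. Then (3) still holds with the same $\hat y$. By Lemma 1 the new land is never fully used at an equilibrium, so its rent is zero. It suffices to solve the enlarged economy.

Only the methods producing $c$ can have $\gamma_i(s)\le0$, and their activity levels are now bounded. Hence (5) has a solution for every $s\ge0$.

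Call *regime* a choice $\sigma$ of one method per good in $U$, together with a basis of (5), which are respectively cheapest and optimal for some $s$. Given $s$, such a regime can be found in polynomial time. A regime determines activity levels $y$ which do not depend on $s$: the basis gives those in $V$, and $(I-E_\sigma^T)^{-1}$ gives the others. It also determines prices $p(s)$, which are affine in $s$ with coefficients of polynomial size.

The pair $(p(s),y)$ is an $s$-equilibrium exactly when $p(s)\ge0$ and $Bp(s)+l\ge0$. These conditions define a closed interval, the *range* of the regime. There is an integer $Q$ of polynomial size, independent of the regime, which bounds the denominators of its finite ends.

Let $x=(A^Ty+q)_c$ be the excess supply of $c$ in a regime. If the regime found at $s=0$ has $x\ge0$, it gives an equilibrium. Suppose it has $x<0$. At an $s$-equilibrium, (4) gives $sx\ge w_cs-l^T\hat y$. Hence the regime found at $s=1+l^T\hat y/w_c$ has $x>0$.

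Bisection now yields, in polynomially many steps, values $s_-<s_+$ with $s_+-s_-<Q^{-2}$, and regimes valid at these values with $x_-<0\le x_+$. The two ranges intersect. Otherwise the upper end of the first and the lower end of the second would be distinct numbers in $[s_-,s_+]$ with denominators at most $Q$, which is impossible.

Take $s$ in the intersection. By Lemma 4, the prices of either regime and any convex combination of the two activity vectors form an $s$-equilibrium. The combination for which $x=0$ is an equilibrium. ∎

**Corollary 1** *For admissible $q$, an equilibrium can be computed in polynomial time if there is one land, or one crop, or one capital good, whatever the numbers of the other commodities and of methods.*

**Proof.** The defect is at most one in each case. ∎

## 6 Computation by choice of methods

A *circuit* in the variables $\rho=(\rho_1,\dots,\rho_k)$ is a list of gates $g_s=\min(0,\lambda_s)$, where $\lambda_s$ is a rational affine function of $\rho$ and of the preceding gates. Its outputs $\psi_1,\dots,\psi_k$ are rational affine functions of $\rho$ and of all the gates. Minima, maxima and absolute values can all be written in this way.

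**Theorem 3** *Let a rational $r>0$, an integer $N\ge1$ and a circuit $\psi$ be given. One can construct in polynomial time an economy with $k$ lands, $k$ crops and an acyclic graph, endowments $L$, and numbers $0<t_1<\dots<t_k<1$, with the following properties. Let $q(t)$ consist of the endowments $L$ and of a demand $t$ for every good. For $-1\le t\le1$, the vector $q(t)$ belongs to $\mathcal D$, and the rents at any equilibrium lie in $[0,N]^k$ and satisfy*

$$\rho_j>0\ \Rightarrow\ \psi_j(\rho)\ge0\ \text{ and }\ t\ge t_j\tag{6}$$

$$\rho_j<N\ \text{ and }\ t>t_j\ \Rightarrow\ \psi_j(\rho)\le0\tag{7}$$

*Conversely, any $\rho\in[0,N]^k$ satisfying (6)-(7) for $t=1$ is the rent vector of an equilibrium at $q(1)$.*

**Proof.** We introduce the goods one at a time. For each of them we record its least cost $p_v(\rho)$, for $\rho\in[0,N]^k$, and a *land content* $\kappa_v\in\mathbb Q^k_+$.

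The crop $C_j$ is produced either by one unit of land $j$ and one unit of labour, or by $RN+1$ units of labour alone. The stored crop $W_j$ is produced by one unit of $C_j$ and one unit of labour. Land $j$, $C_j$ and $W_j$ all have the $j$th unit vector as their content, and

$$p_{C_j}=1+R\rho_j,\qquad p_{W_j}-p_{C_j}=R+rR\rho_j.$$

Let $u$ be a vector of positive or negative quantities of goods already introduced. It is *neutral* if $\sum_vu_v\kappa_v=0$. A function of $\rho$ is *available* if it equals $u^Tp(\rho)+\gamma$ for some neutral $u$ and some constant $\gamma$. The available functions form a vector space which contains the constants. Since $W_j-C_j$ is neutral and $r>0$, it also contains each $\rho_j$.

Let $\lambda=u^Tp+\gamma$ be available. Write $u=u^+-u^-$ and $\gamma=\gamma^+-\gamma^-$ for the positive and negative parts. The two recipes

$$(+)\quad\text{inputs }u^+/R,\ \text{labour }1+\gamma^+;\qquad\qquad(-)\quad\text{inputs }u^-/R,\ \text{labour }1+\gamma^-$$

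have inputs with the same content, and their costs differ by $\lambda$. Introduce a good $X$ which can be made by either recipe, and a good $X'$ which can be made by $(-)$ only. Give both that common content. Then $X-X'$ is neutral, and $p_X-p_{X'}=\min(0,\lambda)$. By induction, all the gates and all the outputs $\psi_j$ are available.

Finally, take the two recipes for the available function $\psi_j+Rp_{C_j}$, and introduce a good $Z_j$ with their common content. Its *light* method is $(+)$. Its *heavy* method is $(-)$ with one more unit of $C_j$. The cost of the light method minus that of the heavy one is $\psi_j(\rho)$. No method uses $Z_j$.

The contents solve a triangular linear system, so they have polynomial size. Let $K_j$ be the $j$th component of the sum of the contents of all goods. Choose increasing numbers $t_j<1$ with $t_j>K_j/(K_j+1)$, and put $L_j=t_j(K_j+1)$. Then

$$K_j<L_j<K_j+1.$$

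The graph is acyclic and every good has a method which uses no land directly. Choosing the levels of these methods in reverse order of construction gives (3) for every $t$.

Consider an equilibrium. If $t\le0$, then $q(t)\ge0$, and the identity $y^T(A+B)p+l^Ty+q^Tp=0$ gives $\rho=0$. Both implications then hold.

Let $t>0$. Every good is produced, its price is its least cost, and its market clears exactly. If $\rho_j>N$, land $j$ would be unused, which would force $\rho_j=0$. So $\rho\in[0,N]^k$.

Let $\theta_j\in[0,1]$ be the share of the heavy method in the output $t$ of $Z_j$. Let $\omega_j$ be the level of the labour-only method for $C_j$, so that $\omega_j=0$ if $\rho_j<N$. The $j$th component of content is conserved by every method except these two: the first loses one unit and the second creates one. Summing over the methods, the use of land $j$ is

$$\Lambda_j=t\,(K_j+\theta_j)-\omega_j.\tag{8}$$

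If $\rho_j>0$, then $\Lambda_j=L_j$. This requires $t\ge t_j$. As $tK_j<L_j$, it also requires $\theta_j>0$, hence $\psi_j\ge0$. This proves (6). If $\rho_j<N$ and $\psi_j>0$, then $\theta_j=1$ and $\omega_j=0$, so $\Lambda_j\le L_j$ gives $t\le t_j$. This proves (7).

Conversely, let $\rho$ satisfy (6)-(7) for $t=1$. Take the prices $p(\rho)$, and choose:

- if $\psi_j=0$: $\theta_j=L_j-K_j$ and $\omega_j=0$;
- if $\psi_j<0$, in which case $\rho_j=0$: $\theta_j=\omega_j=0$;
- if $\psi_j>0$, in which case $\rho_j=N$: $\theta_j=1$ and $\omega_j=K_j+1-L_j$.

Produce the rest of each crop on land, which is possible since $\omega_j<1$. Produce every other good by a cheapest method, fixing the levels in reverse order of construction. By (8), the conditions on the lands hold. ∎

**Corollary 2** *For any rational $r>0$, any nonempty finite union $S$ of rational polytopes in the open positive orthant of $\mathbb R^k$ is the set of equilibrium rents of an economy, possibly degenerate, with $k$ lands and admissible $q$.*

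**Proof.** Choose $N$ with $S\subset(0,N)^k$, and a rational point $\rho^0\in S$. Let $\delta(\rho)\ge0$ be the minimum, over the polytopes, of the largest violation of a defining inequality. Let $\psi_j$ be the median of $-\delta$, $\rho^0_j-\rho_j$ and $\delta$. On $S$ we have $\psi=0$. Off $S$, some $\rho^0_j-\rho_j$ is nonzero and $\psi_j$ has its sign, which violates (6) or (7). ∎

Triangulate the square $[0,N]^2$ by the lines on which $\rho_1$, $\rho_2$ or $\rho_1+\rho_2$ is an integer.

**Lemma 5** *Let a Boolean circuit define a set of integer points of the square. The function which interpolates its indicator linearly on each triangle is computed, on the square, by a circuit constructed in polynomial time.*

**Proof.** Choose $b$ with $3\cdot2^b\ge2N+4$. For $|x|\le3\cdot2^b$, the distance $D(x)$ from $x$ to $3\mathbb Z$ is obtained by taking $|x|$ and then applying $x\mapsto\min(x,3\cdot2^s-x)$ for $s=b,\dots,0$. For $a\in\{0,1,2\}^2$, put

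$$T_a(\rho)=\max\big(0,\ 1-\max\{D(\rho_1-a_1),\,D(\rho_2-a_2),\,D(\rho_1+\rho_2-a_1-a_2)\}\big).$$

This is the sum of the hat functions of the vertices congruent to $a$ modulo $3$.

Where $T_a(\rho)>0$, exactly one such vertex $a+3z$ has a nonzero hat function at $\rho$, and $\xi=(\rho_j-a_j+1)/3$ lies in $[z_j,z_j+2/3]$. The binary digits of $z_j$ are then obtained exactly by the steps

$$\beta_s=\min\big(1,\max(0,\,3(\xi-2^s)+1)\big),\qquad\xi\leftarrow\xi-2^s\beta_s,\qquad s=b-1,\dots,0.$$

Feed these digits into a Boolean circuit which tests whether $a+3z$ is in the set, with its gates written as $\min$, $\max$ and $1-x$. The result $\chi_a(\rho)$ always lies in $[0,1]$, and is the correct truth value where $T_a>0$. The interpolating function is $\sum_a\min(T_a,\chi_a)$. ∎

## 7 One land and two lands

A *Sperner instance* is a Boolean circuit which gives one of the colours $0,1,2$ to each integer point of $[0,N]^2$. The origin has colour $0$ and the rest of the bottom side has colour $1$. Colour $1$ is absent from the left side, and colour $0$ from the top and right sides. *Sperner's path* enters the square through its only boundary edge coloured $01$, and keeps crossing such edges until it stops in a trichromatic triangle.

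Finding some trichromatic triangle is PPAD-hard (Chen and Deng, 2009). Finding the one at the end of Sperner's path is PSPACE-hard (Goldberg, 2015, Corollary 1.1). The instances in Section 1 of Goldberg's paper, which serve for both results, take the above form once the axes are exchanged, the colours are renamed, and the triangular domain is completed to a square with colour $2$.

**Theorem 4** *Fix a rational $r>0$, and consider economies with two lands and two crops.*

*(i) Finding an equilibrium for an admissible $q$ is PPAD-complete.*

*(ii) Given a nondegenerate economy and a regular segment in $\mathcal D$ from a positive vector to an admissible one, computing the selected equilibrium is PSPACE-complete.*

*Both hardness results hold for nondegenerate economies with an acyclic graph, with regular $q$ in (i), and with constant endowments along the segment in (ii).*

**Proof.** The algorithm runs in polynomial space, which gives membership in (ii).

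For membership in (i), write (1)-(2) as $Mz+\tilde q\ge0\ [z]$ with $z=(p,y)$. Let $\mathbf 1$ be a vector of ones, and consider

$$Mz+\tilde q+\nu\mathbf 1\ge0\ \ [z],\qquad K-\mathbf 1^Tz\ge0\ \ [\nu].$$

These conditions describe the symmetric equilibria of a symmetric bimatrix game. Strategy $i$ has probability $z_i/K$ and expected cost $(Mz+\tilde q)_i$, and one further strategy has cost zero. Finding such an equilibrium is in PPAD. If $\nu>0$, Lemma 1 applied to $q+\nu\mathbf 1$ and $l+\nu\mathbf 1$ gives

$$l^Ty+w^Tp+\nu K\le l^T\hat y+\nu\mathbf 1^T\hat y,\qquad\mathbf 1^Tz=K.$$

This is impossible when $K$ exceeds both $\mathbf 1^T\hat y$ and $l^T\hat y/\min_{i,v}(l_i,w_v)$. For such a $K$, we have $\nu=0$ and $z$ is an equilibrium of the economy.

For hardness, take a Sperner instance. Let $\mu_0,\mu_1,\mu_2$ interpolate the indicators of the three colours, so that their sum is one. By Lemma 5, Theorem 3 applies to

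$$\psi_1=1-3\mu_1,\qquad\psi_2=1-3\mu_2.$$

We claim that, for all $t\in[-1,1]$, the equilibrium rents lie in

$$\Sigma=\{\mu_1=1/3,\ \mu_2\le1/3\}\ \cup\ \big([0,1/3]\times\{0\}\big).$$

If $\rho_2=0$, then by (6) either $\rho_1=0$ or $\mu_1\le1/3$. In both cases $\rho_1\le1/3$.

If $\rho_2>0$, then (6) gives $\mu_2\le1/3$ and $t\ge t_2>t_1$. The case $\rho_1=N$ is excluded, for (6) would give $\mu_1\le1/3$, hence $\mu_0>0$ on the right side of the square. So (7) gives $\mu_1\ge1/3$. The point is therefore not on the left side, and (6) gives $\mu_1=1/3$. This proves the claim.

On $\Sigma$ we have $\mu_0\ge1/3$, so both rents are below $N$. At $t=1$, (7) then gives $\mu_1,\mu_2\ge1/3$. Every equilibrium rent vector at $t=1$ is thus the barycentre of a trichromatic triangle.

In a triangle whose colours are exactly $0$ and $1$, the set $\{\mu_1=1/3,\ \mu_2\le1/3\}$ is a segment joining the two $01$-edges. In a trichromatic triangle, it joins the $01$-edge to the barycentre. It does not meet the other triangles. Consequently, the component of $\Sigma$ containing the origin follows Sperner's path. The only barycentre of a trichromatic triangle on that component is its other end.

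The set $\Sigma$ is made of segments of bounded length with ends in $\frac13\mathbb Z^2$. Distinct components are therefore at a distance greater than $2\eta$, for some absolute constant $\eta<1/10$.

Apply Lemma 3 with this $\eta$. The new segment still starts at a positive vector and ends at an admissible one. At its end, any equilibrium has rents within $\eta$ of the barycentre of a trichromatic triangle, and identifies that triangle. This proves (i).

By (B₁), the rents visited by the algorithm form a continuous path which starts at the origin and stays within $\eta$ of $\Sigma$. That path cannot pass from the neighbourhood of one component to that of another. The selected equilibrium therefore identifies the end of Sperner's path, which proves (ii). ∎

With one land, Theorem 2 finds an equilibrium quickly. It need not be the one that Ricardo's procedure reaches.

**Theorem 5** *Fix a rational $r>0$, and consider economies with one land and one crop.*

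*(i) Computing the selected equilibrium, for a nondegenerate economy and a regular segment as in Theorem 4, is NP-hard.*

*(ii) Deciding whether the equilibrium rent is unique, for a possibly degenerate economy and an admissible $q$, is coNP-hard.*

**Proof.** Take a Boolean formula in $b$ variables, and identify its assignments with the integers $z\in[0,2^b)$. Put $N=2^{b+1}+1$. Let $\psi$ equal $-1$ at $N$ and at the points $2z+1$ for which $z$ satisfies the formula. Let it equal $1$ at the other integers of $[0,N]$, and be linear between consecutive integers. Lemma 5, restricted to the bottom side, provides a circuit for $\psi$.

In the economy of Theorem 3, the equilibrium rents at $t=1$ are the zeros of $\psi$. There are $2a+1$ of them if the formula has $a$ satisfying assignments. This proves (ii).

For all $t$, the equilibrium rents lie in $\{\psi\ge0\}$, whose components are at distance at least one from each other. Apply Lemma 3 with $\eta=1/4$. By (B₁), the selected rent is within $1/4$ of the first zero of $\psi$. It reveals the least satisfying assignment, or shows that there is none. This proves (i). ∎

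## 8 Relation to earlier work

The existence of an equilibrium on $\mathcal D$ goes back to Dantzig and Manne (1974), and the criterion on the signs of determinants to Erreygers (1995). We have used both through Bidard (2012). Lemma 2 is classical; see Mirrlees (1969) for a positive rate of interest. Metcalfe and Steedman (1972) showed that, with positive profits, land use may respond perversely to rent. D'Agata (1983) gave examples of multiple equilibria with intensive rent. The comparison of two goods with different time profiles is the device of Sraffa's (1960) wine and oak chest.

Theorem 1 locates all the graphs on which multiplicity can occur. It concerns the whole class of economies on a graph, as does Milchtaich's (2005) characterisation for congestion networks. A particular economy with positive defect may still have a unique equilibrium. Corollary 2 is an analogue of Mas-Colell's (1977) theorem on equilibrium price sets, with fixed demand and no consumers' preferences.

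The closest complexity results concern bimatrix games. Adsul et al. (2021) solve games of rank one by bisection along a parametrised linear programme, and Theorem 2 borrows that idea. Kehoe (1984) had reduced economies with two primary factors to a search in one dimension. The rank-one result does not cover Theorem 2, because $A+B=rE$ can have any rank when there is one land or one crop.

Mehta (2014) proved that fixed points of piecewise linear circuits in two variables are PPAD-hard to find. She encoded them in complementarity problems with zero diagonal blocks, and obtained a threshold between one and two dimensions which parallels ours. Goldberg, Papadimitriou and Savani (2013) proved that the outputs of the Lemke-Howson algorithm and of related homotopies are PSPACE-hard to compute. These reductions are free to choose their matrices. Here both matrices must come from one single-product technology at a prescribed rate of profit, with only two non-produced inputs besides labour. Theorem 3 is the step which overcomes that restriction. The extraction of digits in Lemma 5 is standard and appears in Mehta's paper, and the division of the grid into residue classes follows Yarotsky (2018).

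## 9 Conclusion

For positive demands in Bidard's domain, the difficulty of Ricardo's problem does not depend on joint production, on a large number of lands, or on a high rate of profit. It arises when land reaches the goods along chains which cannot be dated consistently. One commodity responsible for such delays is enough for multiplicity, and two are enough for the full computational difficulty of the general problem. The hardness results concern exact equilibria in the worst case. It remains open whether two-land economies can be solved in polynomial time when they satisfy Erreygers's criterion, so that the algorithm never makes a U-turn.
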